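\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=red, urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\val}{val}
\newcommand{\Reach}{\mathcal R}
\newcommand{\Env}{\mathcal J}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Carry}{\mathsf{Carry}}
\newcommand{\Back}{\mathsf{Back}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Reaching intermediate equilibria in binary-action supermodular games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
\noindent
In a binary-action supermodular game with unique best responses, the least and greatest equilibria reachable from a profile can each be reached in two phases of one-directional best responses.
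This paper shows that, with $n$ players, an equilibrium lying between them can require on the order of $2^n$ phases.
For every $n\geq30$, I construct a game with exactly three equilibria in which the middle one is reachable, but only if a certain player changes her action at least $2^{n-29}$ times, even when simultaneous revisions are allowed.
The bound is tight up to a constant factor and improves the order $2^{n/2}$ known for shortest paths in monotone Boolean networks.
For unweighted undirected networks with any fixed common threshold, and one player revising at a time, the worst-case number of phases is of order exactly $n^2$.
\end{abstract}

\clearpage
\section{Introduction}\label{sec:intro}

Best-response dynamics in a supermodular game can lead from one action profile to many different equilibria.
For binary-action games with unique best responses, \citet{Neary2026} shows that two of these equilibria are easy to reach.
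Letting players revise only downward, and then only upward, gives the least reachable equilibrium.
The opposite order gives the greatest.
These are the endpoints of the profile's \emph{equilibrium envelope}.
He also observes that any path to an equilibrium strictly inside the envelope must use revisions in both directions.

In this paper, I ask how far this method can be pushed.
Call a run of revisions in the same direction a \emph{phase}, and allow a phase to be stopped at any point.
Two phases suffice for the endpoints of the envelope.
How many are needed for the other reachable equilibria?
If the answer were three, or ten, or even a polynomial in the number of players, then one-directional processes would give a compact account of every equilibrium that best responses can produce.

My first result shows that they do not.
A game with $n$ players and two actions has $2^n$ profiles, so fewer than $2^n$ steps lead to any reachable equilibrium, whether or not the game is supermodular.
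Theorem~\ref{thm:general} shows that supermodularity improves this bound by at most a constant factor, even if each phase is counted as a single step.
For every $n\geq30$, there is a game in which a reachable equilibrium needs at least $2^{n-29}$ phases.
The game has only three equilibria, the fewest for which the question arises.
Simultaneous revisions do not help, and the envelope does not contract while the work is being done.
When players are selected uniformly at random, the middle equilibrium is reached with a probability that is positive but doubly exponentially small.

The best responses in this game are tailored to the purpose.
My second result concerns the model that \citeauthor{Neary2026} uses for illustration, in which players on an unweighted undirected network share a common threshold.
There, a standard potential argument bounds the length of every asynchronous path by a multiple of $n^2$.
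Theorem~\ref{thm:network} shows that, for every fixed threshold, a reachable equilibrium can need a positive multiple of $n^2$ phases.
So in both settings the obvious bound on the number of \emph{steps} gives the true order of the number of \emph{phases}.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:general} proves the first result.
Section~\ref{sec:example} gives a small example, which Section~\ref{sec:network} uses to prove the second.
Section~\ref{sec:fragility} discusses the fragility of long paths, and Section~\ref{sec:conclusion} ends with an open question.

\subsection*{Relation to the literature}

The existence of improvement paths to some equilibrium in games with strategic complementarities is studied by \citet{FriedmanMezzetti2001} and \citet{Kukushkin2005}.
The two-phase construction of extremal reachable equilibria also appears in \citet{Arditti2021} and, for majority dynamics, in \citet{BredereckElkind2017}.

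The closest work is on monotone Boolean networks.
These are the best-response maps considered here, except that a component may also depend on its own state.
\citet{Melliti2013} show that some fixed point can always be reached in at most $n$ asynchronous steps.
\citet{Melliti2016} show that a given reachable fixed point can require $2^{n/2}$ steps, which is the best order I know of in earlier work.
They ask whether balanced codes would make their simulation more efficient, and a positive answer would give a bound of order $2^n/n^2$.
Their method keeps the path within the three middle layers of the cube, where monotonicity imposes few restrictions.
These layers contain only $O(2^n/\sqrt n)$ profiles, so the method cannot reach order $2^n$.
Theorem~\ref{thm:general} shows that the largest asynchronous diameter of a monotone Boolean network with $n$ components is $\Theta(2^n)$.
Its proof uses a memory whose errors can only set a computation back, an idea familiar from lossy channel systems \citep{Schnoebelen2002}.

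For threshold networks, the quadratic upper bound follows from the energy functions of \citet{Goles1985}.
\citet{Frischknecht2013} show that a badly chosen order of revisions can make majority dynamics last quadratically long, whereas a well chosen order reaches some equilibrium in linear time.
Theorem~\ref{thm:network} differs in two ways: it applies to every order of revisions that reaches the given equilibrium, and it counts only changes of direction.
From this literature I borrow the device of making a large group of players switch repeatedly by means of neighbours who each switch once; see also \citet{PappWattenhofer2019}.

\section{Supermodular games and contagion phases}\label{sec:model}

There are $n$ players, each with actions $a<b$, which I identify with $0$ and $1$.
Profiles are ordered componentwise, and equilibrium means pure Nash equilibrium.
Throughout, games are supermodular and best responses are unique, so player $i$'s best response is a nondecreasing function $f_i(\bx_{-i})$ of the other players' actions.
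Conversely, any nondecreasing functions $f_i$ arise in this way, since the payoffs
\[
\pi_i(\bx)=x_i\bigl(2f_i(\bx_{-i})-1\bigr)
\]
have increasing differences and make $f_i$ the unique best response.
I therefore describe games by their best responses.

A player is \emph{dissatisfied} if she is not playing her best response.
A \emph{best-response path} is a sequence of profiles in which, at each step, a nonempty set of dissatisfied players switch.
It is \emph{asynchronous} if only one player switches at each step.
Let $\Reach(\bx)$ be the set of equilibria reachable from $\bx$ by asynchronous paths.

Let $U(\bx)$ be the profile obtained by letting dissatisfied players switch from $a$ to $b$ for as long as possible, and define $D(\bx)$ likewise for switches from $b$ to $a$.
These are the contagion-up and contagion-down operators.
The following facts are from \citet[Theorems 1, 3 and 4]{Neary2026}.

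\begin{proposition}[Equilibrium envelope]\label{prop:envelope}
The profiles $U(D(\bx))$ and $D(U(\bx))$ are the least and greatest elements of $\Reach(\bx)$.
Let the envelope $\Env(\bx)$ be the set of equilibria lying weakly between them.
If $\bx'$ follows $\bx$ on a best-response path, then $\Env(\bx')\subseteq\Env(\bx)$.
\end{proposition}

A \emph{phase} of an asynchronous path is a maximal run of consecutive switches in the same direction.
For $\be\in\Reach(\bx)$, let $\varphi(\bx,\be)$ be the least number of phases in an asynchronous path from $\bx$ to $\be$.
Then $\varphi(\bx,\be)\leq2$ at both endpoints of the envelope.
In general $\varphi(\bx,\be)<2^n$, because a shortest path repeats no profile.
Note also that a player can switch at most once in each phase.

\section{Intermediate equilibria}\label{sec:general}

The next result shows that the bound $2^n$ is of the right order.
I have not tried to optimise the constant.

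\begin{theorem}[Phases in supermodular games]\label{thm:general}
For every $n\geq30$, there is a binary-action supermodular game with $n$ players, unique best responses and exactly three equilibria $\be^0<\be^1<\be^2$, together with a profile $\bx$ and a player $y_0$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\Reach(\bx)=\{\be^0,\be^1,\be^2\}$;
\item every best-response path from $\bx$ to $\be^1$, asynchronous or not, has an initial segment along which $y_0$ switches at least $2^{n-29}$ times and the envelope contains all three equilibria.
\end{enumerate}
In particular, $2^{n-29}\leq\varphi(\bx,\be^1)<2^n$.
\end{theorem}

The idea is to make the population count.
All but a bounded number of players store the digits of a counter, at a rate of one bit per player, and $\be^1$ becomes available only when the counter is full.
Two difficulties arise.
First, a best response does not depend on the player's own action, so no player can protect the bit she stores.
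I allow any stored $b$ to decay to $a$, which can only lower the count.
Second, the counter must know which digit it is working on, and spending $\log n$ extra players on this would lose a factor of $n$.
Instead, the position is written in the lower digits themselves.
While a carry is in progress their values are known, so their players are free for other uses.

I describe the counter first and then turn it into a game.
Fix $k\geq2$.
There are $k$ \emph{blocks}, and block $j$ consists of two players, $p_j$ and $q_j$.
The digits $0,1,2,3$ are represented in block $j$ by the sets
\[
S_j(0)=\emptyset,\qquad S_j(1)=\{q_j\},\qquad S_j(2)=\{p_j\},\qquad S_j(3)=\{p_j,q_j\}.
\]
For each \emph{height} $h\in\{1,\ldots,k-1\}$ there are nine \emph{instructions}: $\Read(h,d)$ and $\Back(h,d)$ for each digit $d$, and $\Carry(h)$, whose digit is defined to be $1$.
There are also $18$ \emph{label} players, one for each of the nine kinds of instruction and each parity of the height.
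Write $\ell(v)$ for the label of instruction $v$.
The block and label players together are the \emph{memory} players.

For an instruction $v$ with height $h$ and digit $d$, let $W_v$ consist of all the labels and all the players in blocks $1,\ldots,h+1$, and let
\[
A_v=\{\ell(v)\}\cup\{p_1,\ldots,p_{h-1}\}\cup\{q_h\}\cup S_{h+1}(d).
\]
A set $M$ of memory players \emph{displays} $v$ if $M\cap W_v=A_v$.
It is \emph{clean} if it displays every instruction $v$ with $A_v\subseteq M$.

The \emph{transitions} between instructions are
\[
\begin{array}{lll}
\text{(T1)} & \Read(h,d)\to\Back(h,d+1) & \text{for } d\leq2,\\
\text{(T2)} & \Read(h,3)\to\Carry(h), & \\
\text{(T3)} & \Carry(h)\to\Read(h+1,d) & \text{for } h\leq k-2 \text{ and every } d,\\
\text{(T4)} & \Back(h,d)\to\Back(h-1,0) & \text{for } h\geq2,\\
\text{(T5)} & \Back(1,d)\to\Read(1,d). &
\end{array}
\]
The only instruction with no outgoing transition is $v^*=\Carry(k-1)$.
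The \emph{premise} of a transition $v\to w$ is $P(v,w)=A_v\cup(A_w\setminus W_v)$.
It equals $A_v\cup S_{h+2}(d)$ in (T3), and $A_v$ otherwise.
If $M$ displays $v$, call $w$ a \emph{successor} of $M$ if $v\to w$ is a transition and $P(v,w)\subseteq M$.
Let $M^+$ be the union of $M$ and the sets $A_w$ over all successors $w$.

Finally, suppose that $M$ displays an instruction $v$ of height $h$.
Its \emph{value} is
\[
\val(M)=\sum_{j=2}^k\delta_j\,4^{j-2},
\]
where $\delta_j$ is the digit represented by $M$ in block $j$ for $j\geq h+2$, and
\[
(\delta_2,\ldots,\delta_{h+1})=
\begin{cases}
(3,\ldots,3,d) & \text{if } v=\Read(h,d),\\
(3,\ldots,3,3) & \text{if } v=\Carry(h),\\
(0,\ldots,0,d) & \text{if } v=\Back(h,d).
\end{cases}
\]
Part (a) of the following lemma shows that these definitions are unambiguous.

\begin{lemma}[The counter]\label{lem:counter}
Every subset of a clean set is clean.
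Moreover, if $M$ displays $v$, then the following hold.
\begin{enumerate}[label=(\alph*)]
\item The only instruction $u$ with $A_u\subseteq M$ is $v$. In particular, $M$ is clean.
\item The sets $M^+$ and $M$ agree outside $W_v$. If $A_u\subseteq M^+$, then $u$ is $v$ or a successor of $M$.
\item If $M'\subseteq M^+$ displays $u$, then $\val(M')\leq\val(M)+1$, and $\val(M')\leq\val(M)$ unless $v\to u$ is a transition of type (T1).
\item Repeatedly replacing $M$ by $(M\setminus W_w)\cup A_w$, for a suitable successor $w$, leads to a set that displays $v^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $A_u\subseteq M'\subseteq M''$ and $M''$ is clean, then $A_u\subseteq M'\cap W_u\subseteq M''\cap W_u=A_u$.
This proves the first claim.
Now let $M$ display $v$, and let $h$ be the height of $v$.

(a) The set $M$ contains no $q_j$ with $j<h$, and it omits $p_h$.
So if $A_u\subseteq M$, then $u$ has height $h$.
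It also has the same label as $v$, and hence $u=v$.

(b) For every successor $w$ we have $A_w\setminus W_v\subseteq P(v,w)\subseteq M$, which gives the first statement.
Put $g=h-1$ if $v$ is a $\Back$ instruction with $h\geq2$, and $g=h$ otherwise.
Then $v$ and all the successors have heights in $\{g,g+1\}$, so $M^+$ contains no $q_j$ with $j<g$.
Also, $M^+$ omits $p_g$ or $p_{g+1}$:
\begin{itemize}
\item if $v=\Carry(h)$, it omits $p_{h+1}$, because $v$ has digit $1$ and the successors have height $h+1$;
\item if $v=\Back(h,d)$ with $h\geq2$, it omits $p_h$, because $v$ has height $h$ and the successor has height $h-1$ and digit $0$;
\item otherwise it omits $p_h$, because $v$ and the successor both have height $h$.
\end{itemize}
So any $u$ with $A_u\subseteq M^+$ has height $g$ or $g+1$.
Its label is that of $v$ or of a successor.
Since labels record the parity of the height, $u$ equals that instruction.

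(c) By (b), $u$ is $v$ or a successor.
For $j\geq h+2$, the number $\delta_j$ is the digit represented in block $j$, for $M'$ as well as for $M$.
It cannot rise, since $M'$ is contained in $M$ on these blocks.
It remains to compare $(\delta_2,\ldots,\delta_{h+1})$.
This list is unchanged if $u=v$, and under (T2), (T3) and (T5).
Under (T4), its initial zeros are unchanged, and $\delta_{h+1}$ cannot rise because $A_u$ does not meet block $h+1$.
Under (T1), it changes from $(3,\ldots,3,d)$ to $(0,\ldots,0,d+1)$, which adds exactly one.

(d) If $v\neq v^*$, there is a unique outgoing transition except in (T3), where we take $d$ to be the digit represented in block $h+2$.
Its premise is contained in $M$, and the new set displays $w$.
The blocks $j\geq h+2$ are unchanged, and so is block $h+1$ under (T4).
By the comparison in (c), the value rises by one under (T1) and is otherwise constant.
So (T1) occurs only finitely often.
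The other transitions cannot continue forever, since (T4) lowers the height until (T5) occurs, after which (T2) and (T3) alternate and raise it.
The process therefore stops, and it can stop only at $v^*$.
\end{proof}

To obtain a game, I add a clock that allows only one transition at a time.
The clock consists of a single action $a$ travelling around a ring of players who otherwise choose $b$.
It can move on only when the memory is clean, and if it ever disappears it cannot return.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $n=2k+26$ or $n=2k+27$, with $k\geq2$.
Then $4^{k-1}\geq2^{n-29}$.

\step{Step 1: The game.}
Besides the $2k+18$ memory players, there are six \emph{clock} players $y_0,\ldots,y_5$, indexed modulo $6$, and two \emph{flag} players $z_1,z_2$.
If $n$ is odd there is a third flag player $z_3$.
At a given profile, let $M$ be the set of memory players choosing $b$.

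Give every $\Read$ instruction \emph{colour} $0$ and every $\Carry$ instruction colour $1$.
Give $\Back(h,d)$ colour $1$ if $h$ is odd and colour $2$ if $h$ is even.
The two ends of any transition then have different colours.
Say that colour $c$ is \emph{enabled} if all five clock players other than $y_{2c}$ choose $b$, and that the \emph{alarm} is on if all six choose $b$.
Best responses are as follows.
\begin{itemize}
\item Clock player $y_j$ prefers $b$ if and only if $y_{j-1}$ chooses $b$ or $M$ is not clean.
\item Memory player $i$ prefers $b$ if and only if the alarm is on, or there is a transition $v\to w$ such that the colour of $v$ is enabled, $P(v,w)\subseteq M$, and $i\in A_w\setminus P(v,w)$.
\item Player $z_1$ prefers $b$ if and only if the alarm is on, or $z_2$ chooses $b$, or $A_{v^*}\subseteq M$. The other flag players prefer the action chosen by $z_1$.
\end{itemize}
No best response depends on the player's own action.
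All are nondecreasing, in the case of the clock because subsets of clean sets are clean.

At an equilibrium, if $y_j$ chooses $a$ then so does $y_{j-1}$, so the clock players agree.
If they choose $b$, the alarm is on and everyone chooses $b$.
Call this profile $\be^2$.
If they choose $a$, then $M=\emptyset$ and the flag players agree.
This gives the profile $\be^0$, at which everyone chooses $a$, and the profile $\be^1$, at which only the flag players choose $b$.
All three are equilibria.

\step{Step 2: Reachability.}
Call a profile \emph{regular} if exactly one clock player chooses $a$, the set $M$ displays an instruction, and all flag players choose $a$.
Let $\bx$ be the regular profile at which $y_0$ chooses $a$ and $M=A_{\Read(1,0)}$.
This set has value $0$.

From a regular profile, the clock player choosing $a$ can switch to $b$, after which everyone can move to $b$.
Alternatively, the other five clock players can switch to $a$ in cyclic order, followed by the members of $M$.
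So $\be^0$ and $\be^2$ are reachable from every regular profile, and its envelope contains all three equilibria.

Now consider $\be^1$.
At a regular profile where $y_j$ chooses $a$, player $y_{j+1}$ can switch to $a$, and then $y_j$ can switch to $b$.
In this way we can enable the colour of the displayed instruction $v$.
Let $w$ be a successor of $M$.
The members of $A_w\setminus M$ can switch to $b$ one at a time.
Throughout what follows the memory is contained in $M^+$, so by Lemma~\ref{lem:counter}(b) the only transitions of the enabled colour whose premises can hold start at $v$.
These transitions support only players in $W_v\setminus A_v$, a set disjoint from $M$.
Hence the members of $(M\cap W_w)\setminus A_w$ prefer $a$ and can switch one at a time.
The result is a regular profile with memory $(M\setminus W_w)\cup A_w$.

By Lemma~\ref{lem:counter}(d), we can therefore reach a regular profile whose memory displays $v^*$.
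From there, let the flag players switch to $b$, then the remaining clock players to $a$, and then the memory players to $a$.
This gives $\be^1$ and proves (i).

\step{Step 3: Rounds.}
Take any best-response path from $\bx$ to $\be^1$, and let $M^t$ be the memory at date $t$.
Once the alarm is on it stays on, so it is never on along this path.
Thus, if colour $c$ is enabled, then $y_{2c}$ is the only clock player choosing $a$, and no other colour is enabled.

List the dates at which some colour is enabled, and cut the list wherever the colour changes.
Call the pieces \emph{rounds}.
Let round $r$ have colour $c_r$ and first date $s_r$, so that $s_1=0$, and write $M_r=M^{s_r}$.

I claim that every $M_r$ is clean.
This holds for $r=1$.
For $r\geq2$, player $y_{2c_r}$ chooses $b$ at the last date of round $r-1$, and $a$ at date $s_r$.
So she prefers $a$ at some date $t<s_r$ that is no earlier than the last date of round $r-1$.
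Then $M^t$ is clean and $y_{2c_r-1}$ chooses $a$ at date $t$.
This player has an odd index, so no colour is enabled at $t$.
It follows that no colour is enabled at any of the dates $t,\ldots,s_r-1$.
Hence $M_r\subseteq M^t$, and $M_r$ is clean.

\step{Step 4: Counting.}
The flag players cannot move until the memory contains $A_{v^*}$.
Let $t^*$ be the first date at which it does, and let $r^*$ be the last round with $s_{r^*}\leq t^*$.
For $r\leq r^*$, the set $M_r$ displays an instruction $v_r$.
Otherwise, being clean, it would contain no set $A_u$, so the memory could only shrink from date $s_r$ onward and would never contain $A_{v^*}$.

Fix $r\leq r^*$, and consider the dates from $s_r$ up to and including $s_{r+1}$, or to the end of the path if $r$ is the last round.
Before date $s_{r+1}$, only colour $c_r$ can be enabled.
If $v_r$ does not have colour $c_r$, then Lemma~\ref{lem:counter}(a) and induction on $t$ give $M^t\subseteq M_r$ at all these dates.
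If $v_r$ has colour $c_r$, then $M^t\subseteq M_r^+$ at all these dates.
To see this, suppose that $M^t\subseteq M_r^+$, and that $u\to w$ is a transition such that $u$ has colour $c_r$ and $P(u,w)\subseteq M^t$.
The successors of $M_r$ have other colours, so $u=v_r$ by Lemma~\ref{lem:counter}(b).
Since $M_r^+$ and $M_r$ agree outside $W_{v_r}$, the premise is contained in $M_r$.
Thus $w$ is a successor and $A_w\subseteq M_r^+$.
Whichever players revise, we have $M^{t+1}\subseteq M_r^+$.

By Lemma~\ref{lem:counter}(c), $\val(M_{r+1})\leq\val(M_r)+1$ for $r<r^*$.
An increase requires that $v_r$ is a $\Read$ instruction and that $v_{r+1}\neq v_r$, and therefore that $c_r=0$.
Moreover, $A_{v^*}\subseteq M^{t^*}\subseteq M_{r^*}^+$, so $v_{r^*}$ is $v^*$ or $\Read(k-1,3)$.
In either case $\val(M_{r^*})=4^{k-1}-1$.

It follows that at least $4^{k-1}-1$ rounds before round $r^*$ have colour $0$.
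Player $y_0$ chooses $a$ in each of them, and $b$ in the rounds that separate them.
By date $s_{r^*}$, she has therefore switched at least
\[
2(4^{k-1}-2)\geq4^{k-1}\geq2^{n-29}
\]
times.
The profile at date $s_{r^*}$ is regular, so its envelope contains all three equilibria.
By Proposition~\ref{prop:envelope}, the same is true at every earlier date.
This proves (ii).
\end{proof}

\section{An example}\label{sec:example}

I now turn to networks, beginning with a simple example in which the number of phases grows linearly.
In a \emph{threshold game}, the players are the vertices of a simple undirected graph, and player $i$ prefers $b$ if and only if at least $\theta_i$ of her neighbours choose $b$.
For now, the integers $\theta_i$ may differ across players.

Fix an even number $m\geq2$.
A \emph{timer chain} contains $m$ \emph{timers} $t_1,\ldots,t_m$.
The odd-numbered timers start at $a$ and have threshold $0$, so they always prefer $b$.
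The even-numbered timers start at $b$ and have threshold one more than their degree, so they always prefer $a$.
For each $j<m$ there is also a \emph{witness} $w_j$, whose neighbours are $t_j$, $t_{j+1}$ and a \emph{partner} $w_j'$.
The witness has threshold $2$, so she follows the majority of her neighbours.
The partner has no other neighbours and has threshold $1$.
Both start with the same action as $t_j$.
The chain is \emph{finished} when every member chooses the opposite of her initial action.

The players can finish the chain by switching in the order
\[
t_1,w_1,w_1',\quad t_2,w_2,w_2',\quad\ldots,\quad t_m,
\]
and no member of a finished chain is dissatisfied.
Conversely, suppose that an asynchronous path finishes the chain.
Each timer switches exactly once.
The first of $w_j$ and $w_j'$ to switch is $w_j$, and she needs both $t_j$ and $t_{j+1}$ to disagree with her.
At that moment $t_j$ has switched and $t_{j+1}$ has not.
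So the timers must switch in the order $t_1,\ldots,t_m$.
Since they move in alternating directions, the finished chain is an equilibrium that needs exactly $m$ phases.

These arguments about the order of switching remain valid if the timers have additional neighbours.
On a path that finishes the chain, a player adjacent to all the timers sees $m/2$ of them choosing $b$ when an even number have switched, and $m/2+1$ when an odd number have.
The chain thus moves her incentives back and forth by one unit.

\section{Threshold networks}\label{sec:network}

In the \emph{common-threshold model} \citep{Morris2000,NearyNewton2017}, the graph is connected and there is a single number $\gamma\in(0,1)$ such that each player prefers $b$ when more than a fraction $\gamma$ of her neighbours choose $b$, and $a$ when fewer do.
To keep best responses unique, I require that $\gamma\deg(i)$ is not an integer for any player $i$.
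This is then a threshold game with $\theta_i=\lceil\gamma\deg(i)\rceil$.

The usual upper bound comes from the potential
\[
\sum_{\{i,j\}\in E}x_ix_j-\sum_i\bigl(\theta_i-\tfrac12\bigr)x_i,
\]
where $E$ is the set of edges.
It lies between $-2|E|$ and $|E|$, and each asynchronous step raises it by at least $\frac12$.
So every asynchronous path has at most $6|E|<3n^2$ steps.
The next result shows that the number of phases can be of the same order.

\begin{theorem}[Phases in the common-threshold model]\label{thm:network}
For every $\gamma\in(0,1)$, there is a constant $c_\gamma>0$ with the following property.
For all sufficiently large $n$, there is a common-threshold game with threshold $\gamma$, at most $n$ players and unique best responses, together with a profile $\bx$ and an equilibrium $\be\in\Reach(\bx)$, such that
\[
c_\gamma n^2\leq\varphi(\bx,\be)<3n^2.
\]
\end{theorem}

The construction uses a line of $m$ players, the \emph{shuttle}, whose actions alternate except at one point.
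Moving this point from one end to the other takes $m$ phases.
A second line, the \emph{register}, can advance only if the point visits the two ends in turn, $m$ times in all.
Most players on these lines are dissatisfied and could switch out of turn.
But any such switch raises a certain potential that never falls, and the target equilibrium has the same potential as the initial profile.

\begin{proof}
Only the lower bound remains to be shown.
Fix an even $m\geq2$.
I first build a threshold game with unequal thresholds, and equalise them in the last step.

\step{Step 1: The two lines.}
Consider a line with an even number of players, numbered from $1$.
In \emph{position} $0$, the odd-numbered players choose $a$ and the even-numbered players choose $b$.
In position $j$, the first $j$ players have reversed these actions.
Thus, player $j$ moves the line between positions $j-1$ and $j$.
She has exactly one neighbour on the line choosing $b$ in these two positions, and zero or two in every other position.

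The shuttle is a line $s_1,\ldots,s_m$, and the register is a line $u_1,\ldots,u_{4m}$.
For $r=1,\ldots,m$, define the \emph{gate} $g_r$ to be $s_m$ if $r$ is odd and $s_1$ if $r$ is even.
Add the three edges of a triangle on $u_{4r-3}$, $u_{4r}$ and $g_r$.
Note that $s_m$ chooses $a$ only in position $m$, and $s_1$ chooses $a$ only in position $0$.

Give each of these players a \emph{balance number}.
It is $2$ for the players $u_{4r-3}$ and $u_{4r}$, it is $1+m/2$ for $s_1$ and $s_m$, and it is $1$ for everyone else.
A player is \emph{balanced} if the number of her neighbours choosing $b$ equals her balance number.

Write $(i,j)$ for the state with the shuttle in position $i$ and the register in position $j$.
Call it \emph{legal} if $j$ is a multiple of $4$, or if $4r-3\leq j\leq4r-1$ and $g_r$ chooses $a$.
I claim that, at a legal state, the switches of balanced players are exactly the following:
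\begin{enumerate}[label=(M\arabic*)]
\item the shuttle moves by one position, provided that $j$ is a multiple of $4$;
\item the register moves between two adjacent positions in $\{4r-4,\ldots,4r\}$, provided that $g_r$ chooses $a$.
\end{enumerate}
Each of these moves leads to another legal state.

For the shuttle, observe that both of $u_{4r-3}$ and $u_{4r}$ choose $b$ when $4r-3\leq j\leq4r-1$, and exactly one does otherwise.
If $j$ is a multiple of $4$, then $s_1$ and $s_m$ each have $m/2$ register neighbours choosing $b$.
A shuttle player is then balanced precisely when one of her shuttle neighbours chooses $b$, which gives (M1).
If $4r-3\leq j\leq4r-1$, then legality puts the shuttle at one end, and $g_r$ is the only shuttle player with exactly one shuttle neighbour choosing $b$.
She has $m/2+1$ register neighbours choosing $b$, while the player at the other end has $m/2$.
So no shuttle player is balanced.

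For the register, the claim is immediate for $u_{4r-2}$ and $u_{4r-1}$, who have no additional neighbours.
For the other two players, the number of register neighbours choosing $b$ is as follows.
\[
\begin{array}{c|ccccccc}
j & <4r-4 & 4r-4 & 4r-3 & 4r-2 & 4r-1 & 4r & >4r\\ \hline
u_{4r-3} & 3&2&2&1&1&0&0\\
u_{4r} & 0&0&1&1&2&2&3
\end{array}
\]
The gate adds one if she chooses $b$.
Every entry $1$ lies in a column where legality makes the gate choose $a$.
So these players are balanced precisely when the entry is $2$ and the gate chooses $a$.
This gives (M2).

In particular, balanced switches lead from $(0,0)$ to $(0,4m)$.
For $r=1,\ldots,m$, move the shuttle to the opposite end and then advance the register by four positions.
Call this the \emph{tour}.

\step{Step 2: The game.}
Let $A$ and $B$ be the sets of shuttle and register players who choose $a$ and $b$, respectively, at $(0,4m)$.
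Add six \emph{inspectors}.
Three are adjacent to all of $B$, start at $a$, and have balance number and threshold $|B|$.
Three are adjacent to all of $A$, start at $b$, and have balance number $0$ and threshold $1$.
Increase the balance number of every player in $A$ by $3$, so that the analysis in Step~1 is unaffected until an inspector switches.
Let $H$ be the graph built so far, and let $\tau_i$ be the resulting balance number of player $i$.
From now on, being balanced means having exactly $\tau_i$ neighbours in $H$ who choose $b$.

Add two timer chains of length $m$.
Join all timers of the first to all odd-numbered shuttle players, and all timers of the second to all even-numbered shuttle players.
Give each shuttle player $i$ the threshold $\tau_i+1+m/2$.
Give each register player $i$ the threshold $\tau_i$ if she is odd-numbered, and $\tau_i+1$ if she is even-numbered.
The graph is connected and has $\nu=11m+2$ players.

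Let $\bx$ be the profile with state $(0,0)$ and everyone else at her initial action.
Let $\be$ be the profile with state $(0,4m)$, all inspectors switched, and both chains finished.

Suppose that the timers of each chain switch in their numbered order.
Then the following holds at all times for every player $i$ in $H$:
\begin{enumerate}[label=($*$)]
\item she prefers $b$ if more than $\tau_i$ of her neighbours in $H$ choose $b$, and $a$ if fewer than $\tau_i$ do.
\end{enumerate}
A balanced shuttle player prefers $b$ precisely when an odd number of her timers have switched.

\step{Step 3: Reachability.}
Before the $r$th crossing in the tour, advance the first chain until $r$ timers have switched, and the second until $r-1$ have.
Let each witness and partner switch immediately after the corresponding timer.
When $r$ is odd, balanced shuttle players prefer $b$ if odd-numbered and $a$ if even-numbered, which is what a forward crossing needs.
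When $r$ is even, these preferences are reversed, which is what a backward crossing needs.
The register's moves are also best responses.
After the tour, finish the second chain and let the six inspectors switch.
This is an asynchronous path from $\bx$ to $\be$ on which every switch by a player in $H$ is balanced.

At $(0,4m)$, before the inspectors switch, each shuttle and register player $i$ has between $\tau_i-2$ and $\tau_i+2$ neighbours in $H$ choosing $b$.
The inspectors then raise this number by $3$ for the players in $B$ and lower it by $3$ for those in $A$.
By ($*$), none of these players is dissatisfied at $\be$.
Nor are the inspectors or the members of the chains.
So $\be$ is an equilibrium.

\step{Step 4: Counting.}
Take any asynchronous path from $\bx$ to $\be$.
It finishes both chains, so the timers switch in order and ($*$) holds throughout.
For a profile $\boldsymbol z$, define
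\[
\Psi(\boldsymbol z)=\sum_{\{i,j\}\in E(H)}z_iz_j-\sum_{i\in H}\tau_iz_i.
\]
By ($*$), a switch by a player in $H$ leaves $\Psi$ unchanged if she is balanced and raises it otherwise.
Other switches do not affect $\Psi$.
The path in Step~3 shows that $\Psi(\be)=\Psi(\bx)$.
Hence every switch by a player in $H$ is balanced, on this path too.

Until the first inspector switches, the state is therefore legal and changes only by (M1) and (M2).
The first inspector to switch needs $u_{4m-1}$ to choose $b$ or $u_{4m}$ to choose $a$, so by then the register has reached position $4m-1$.
It has thus visited the positions $4r-3$ for the first time in the order $r=1,\ldots,m$.
At these visits the shuttle is in position $m$ for odd $r$ and position $0$ for even $r$.
So the shuttle makes $m$ complete crossings in successive time intervals.
Each crossing contains a subsequence of $m$ switches in alternating directions, and hence at least $m-1$ changes of direction.
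We conclude that $\varphi(\bx,\be)\geq m(m-1)$.

\step{Step 5: A common threshold.}
In the game just constructed, every player $i$ has degree $d_i<\nu$ and a threshold satisfying $0\leq\theta_i\leq\nu$.
Put $\mu=\min\{\gamma,1-\gamma\}$.
Choose an integer $\Delta$ between $(\nu+1)/\mu$ and $(\nu+1)/\mu+2$ such that $\gamma\Delta$ is not an integer.
This is possible because $\gamma\Delta$ and $\gamma(\Delta+1)$ cannot both be integers.

Add two cliques of $\Delta$ players each, the first starting at $b$ and the second at $a$.
Join each original player $i$ to $\beta_i=\lceil\gamma\Delta\rceil-\theta_i$ members of the first and to $\Delta-d_i-\beta_i$ members of the second.
Both numbers lie between $1$ and $\Delta$, since $\lceil\gamma\Delta\rceil\geq\nu+1$ and $\Delta-\lceil\gamma\Delta\rceil\geq\nu$.
If $\gamma$ times the degree of a clique member is an integer, give her one new neighbour of degree one who starts with the same action.
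The graph is connected, and no player is ever indifferent under the common threshold $\gamma$.

Original players make up at most a fraction $\nu/\Delta<\mu$ of any clique member's neighbours.
So none of the added players ever becomes dissatisfied.
Each original player $i$ has degree $\Delta$, and prefers $b$ precisely when at least $\theta_i$ of her original neighbours choose $b$.
The paths from $\bx$ are therefore the same as before, and $\be$ remains an equilibrium.
There are at most $\nu+4\Delta=O(m/\mu)$ players.
Taking $m$ to be the largest even number for which this bound is at most $n$ completes the proof.
\end{proof}

\section{Fragility of long paths}\label{sec:fragility}

Suppose that in each period one player, drawn uniformly at random, best responds.
Each endpoint of the envelope lies at most $2n$ steps away, and so is reached with probability at least $n^{-2n}$.
For other reachable equilibria, the same reasoning guarantees only $n^{-2^n}$.
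The double exponential cannot be avoided.

\begin{corollary}[Random revision]\label{cor:random}
In the game constructed for Theorem~\ref{thm:general}, uniformly random asynchronous revision leads from $\bx$ to $\be^1$ with a probability that is positive but at most $2\cdot2^{-2^{n-29}}$.
\end{corollary}

\begin{proof}
The probability is positive because $\be^1\in\Reach(\bx)$.
Consider a spell during which $y_0$ is the only clock player choosing $a$.
She is dissatisfied, and $y_2,\ldots,y_5$ are not.
Whatever the history at the start of the spell, with probability $\frac12$ she is selected before $y_1$, in which case the alarm comes on and stays on.
By Step~4 in the proof of Theorem~\ref{thm:general}, reaching $\be^1$ requires surviving at least $4^{k-1}-1\geq2^{n-29}-1$ such spells.
\end{proof}

One might hope to replace the decaying memory in Theorem~\ref{thm:general} by one in which almost everyone is content to wait for her turn.
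The last result shows that no construction of order $2^n$ can have this property.

\begin{proposition}[Few profiles are nearly stable]\label{prop:unstable}
In any binary-action supermodular game with $n$ players and unique best responses, at most $8\cdot2^n/\sqrt n$ profiles have $n/4$ or fewer dissatisfied players.
\end{proposition}

\begin{proof}
Draw a profile uniformly at random.
Let $\sigma_i$ and $\rho_i$ be player $i$'s action and best response, coded as $-1$ for $a$ and $1$ for $b$.
Then $S=\sum_i\sigma_i\rho_i$ equals $n$ minus twice the number of dissatisfied players.

Fix $i\neq j$ and condition on the actions of all other players.
Then $\rho_i$ is a nondecreasing function of $\sigma_j$ alone, and $\rho_j$ of $\sigma_i$ alone.
So $\sigma_j\rho_i$ and $\sigma_i\rho_j$ are conditionally independent, each with conditional mean $0$ or $1$.
It follows that $\mathbb E[\sigma_i\rho_i\sigma_j\rho_j]\leq\mathbb E[\sigma_j\rho_i]$.
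Therefore
\[
\mathbb E[S^2]\leq n+\sum_i\mathbb E\Bigl[\rho_i\sum_{j\neq i}\sigma_j\Bigr]\leq n+n\sqrt{n-1}\leq2n^{3/2},
\]
where the second inequality is Cauchy--Schwarz.
By Markov's inequality, the probability that $S\geq n/2$ is at most $8/\sqrt n$.
\end{proof}

Thus, if a path visits a fixed positive fraction of all profiles, then more than a quarter of the players are dissatisfied at all but an $O(1/\sqrt n)$ share of the profiles it visits.

\section{Conclusion}\label{sec:conclusion}

Two phases of contagion reach the endpoints of an equilibrium envelope, but nothing comparable holds for its interior.
With binary actions and unique best responses, the worst-case number of phases is of order $2^n$ in supermodular games and of order $n^2$ in the common-threshold model.
Between these two classes lie the supermodular potential games.
The game in Theorem~\ref{thm:general} is not one of them, since its clock can cycle, and I do not know whether they too can require on the order of $2^n$ phases.

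\end{document}
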